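# What Denoiser Sensitivity Certifies: Sharp Distribution-Free Laws for OOD Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Leading diffusion-based out-of-distribution (OOD) detectors flag an input when the denoiser is unusually sensitive to it. This signal has been justified by solvable models and by an informal link to the Kullback–Leibler (KL) divergence. We determine what it certifies for an arbitrary distribution on $\mathbb R^d$. Under a shift of $u\le d$ nats, the leading sensitivity of the Bayes denoiser, averaged over one octave of noise variances, is at most of order
$$\sqrt d+u\log(e+d/u).$$
Equivalently, in-distribution (ID) inputs exceed this level with probability at most $e^{-u}$. The law is optimal up to absolute constants for all $d$ and $u\le d$, including the logarithm. It gives a test with exponentially small false-positive rate that needs neither calibration data nor an eigenvalue solver. The corresponding sharp law is $\sqrt{du}$ for the gap between reconstruction error and Jacobian trace, and $1+u$ for the squared sensitivity of bounded posterior features. For power-law mixtures drawn from a general population, we also show that the leading eigenvalue separates ID from OOD with vanishing error, even when reconstruction inverts.

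## 1 Introduction

A diffusion model can reconstruct unfamiliar inputs better than its own data, so reconstruction error is an unreliable OOD score. Recent detectors use derivatives of the denoiser instead. EigenScore (Shoushtari et al., 2026) reads the leading eigenvalues of its Jacobian. DUO (Javid et al., 2026) reads the leading sensitivity spectrum of an intermediate feature and fuses it with reconstruction.

The theory behind these detectors is narrow. Javid et al. prove that the spectrum orders ID and OOD correctly when the ID lies on two parallel sheets and the OOD lies midway between them. Shoushtari et al. argue from the KL divergence, but the identity they use concerns excess denoising error and does not control the Jacobian on shifted inputs.

Some shifts cause no spectral inflation, since a Gaussian model has a constant Jacobian. What a detector needs is the reverse implication: **when the spectrum is inflated, how much shift must have occurred?** An ID input can also be ambiguous, and near a phase transition of the posterior its leading eigenvalue can be of order $d$ (Gao and Jiao, 2026). Known moment bounds show only that such events are polynomially rare.

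We answer this question for every distribution. Table 1 summarizes the laws. The middle row is our main result, and the other two have short proofs.

**Table 1.** Sharp laws for the Bayes denoiser, up to absolute constants, for $u,L\le d$.

| Readout | Largest mean under a shift of $u$ nats | Shift certified by a mean $L$ |
|---|---|---|
| Reconstruction minus Jacobian trace | $\sqrt{du}$ | $L^2/d$ |
| Leading output sensitivity | $\sqrt d+u\log(e+d/u)$ | $L/\log(e+d/L)$, for $L\gg\sqrt d$ |
| Squared sensitivity of a bounded posterior feature | $1+u$ | $L$, for $L\gg1$ |

Our main contributions are:

- We prove the optimal relation between output sensitivity and distribution shift, with no assumption on the data (Theorem 1).
- We derive a calibration-free test that uses one random probe per noise draw (Corollary 1).
- We show that a feature can certify a shift at a dimension-free signal level, whereas the output needs a level of order $\sqrt d$ (Proposition 2).
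- We prove consistency of spectral detection for power-law mixtures with arbitrary within-sheet geometry (Theorem 2).
- We obtain a sharp deviation inequality for the covariance process of stochastic localization of any measure (Theorem 3).

## 2 Background and problem setup

**Denoisers.** Let $p$ be any probability measure on $\mathbb R^d$. For $X\sim p$ and independent $\epsilon\sim\mathcal N(0,I)$, the Bayes denoiser is $D_p(y,\sigma)=\mathbb E[X\mid X+\sigma\epsilon=y]$. Its Jacobian is
$$J(y,\sigma)=\partial_yD_p(y,\sigma)=\sigma^{-2}\operatorname{Cov}[X\mid X+\sigma\epsilon=y],$$
with eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge0$.

**Sensitivity scores.** Fix any $\sigma_0>0$. For a statistic $g(y,\sigma)$ and a test input $x$, write
$$\langle g\rangle(x)=\int_{\sigma_0/\sqrt2}^{\sigma_0}\mathbb E_\epsilon\, g(x+\sigma\epsilon,\sigma)\,\frac{2\,d\sigma}{\sigma},\qquad s_1=\langle\lambda_1\rangle,\qquad s_F=\langle\|J\|_F\rangle .$$
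Applied at the output, DUO's statistic is $\sum_{k\le K}\lambda_k^2$. Its square root lies between $\lambda_1$ and $\|J\|_F$ for every $K$. EigenScore's statistic $\sum_{k\le K}\lambda_k$ lies between $\lambda_1$ and $\sqrt K\|J\|_F$. We therefore prove upper bounds for $s_F$ and lower bounds for $s_1$.

**Size of a shift.** For an OOD law $q$, define
$$\mathrm{KL}_*(q\|p)=\mathrm{KL}\big(q*\mathcal N(0,\tfrac13\sigma_0^2I)\,\big\|\,p*\mathcal N(0,\tfrac13\sigma_0^2I)\big)\le \mathrm{KL}(q\|p).$$
This can be finite when $p$ and $q$ have disjoint supports. Throughout, $c$ and $C$ denote positive absolute constants, and
$$h(u)=\sqrt d+u\log(e+d/u),\qquad h(0)=\sqrt d .$$

## 3 Sharp laws for three readouts

We begin with reconstruction and the Jacobian trace, then treat the leading spectrum, and finally turn to intermediate features.

### 3.1 What reconstruction and the trace certify

Reconstruction error inverts because some inputs are intrinsically easy to denoise (Javid et al., 2026, Proposition 1). Subtracting the Jacobian trace removes this effect. Define
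$$G_\sigma(x)=\mathbb E_\epsilon\Big[\sigma^{-2}\|x-D_p(x+\sigma\epsilon,\sigma)\|^2-\operatorname{tr}J(x+\sigma\epsilon,\sigma)\Big].$$

**Proposition 1 (Balance law).** *For every $p$ and $u\ge0$,*
$$p\{|G_\sigma|>2\sqrt{du}+2u\}\le2e^{-u}.$$
*If $\sigma^2\ge\sigma_0^2/3$ and $\mathrm{KL}_*(q\|p)\le u$, then $|\mathbb E_qG_\sigma|\le2\sqrt{du}+2u$. Some pair with $\mathrm{KL}(q\|p)\le u$ has $\mathbb E_qG_\sigma=\frac12\sqrt{du}$.*

A shift of $u$ nats spread over all coordinates can move this score by $\sqrt{du}$. A gap well below $d$ is therefore weak evidence.

### 3.2 What the leading spectrum certifies

**Theorem 1 (Spectral law).**

*(i) **Upper bound.** For all $p,q$ and $u\ge0$ with $\mathrm{KL}_*(q\|p)\le u$,*
$$\mathbb E_q\,s_F\le C\,h(u).$$
*Consequently $p\{s_F>C\,h(u)\}\le e^{-u}$ for every $p$ and $u\ge0$.*

*(ii) **Optimality.** For every $d\ge1$ and $0\le u\le d$, there are $p,q$ with $q\le e^up$, and hence $\mathrm{KL}(q\|p)\le u$, such that*
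$$\mathbb E_q\,s_1\ge c\,h(u)\qquad\text{and}\qquad p\{s_1\ge c\,h(u)\}\ge c\,e^{-u}.$$

The theorem identifies a threshold at $\sqrt d$. A constant fraction of ID inputs can have $s_1\ge c\sqrt d$. Once $L$ exceeds a large constant times $\sqrt d$, inverting $h$ gives
$$p\{s_F>L\}\le\exp\Big(-\frac{cL}{\log(e+d/L)}\Big).\tag{1}$$
For example, a score of $d^{3/4}$ certifies nearly $d^{3/4}$ nats of shift. The same value of $G_\sigma$ certifies only $\sqrt d$ nats.

Because the Frobenius norm obeys the same law as the leading eigenvalue, the eigenvalue never needs to be computed.

**Corollary 1 (Calibration-free test).** *Given $x$, draw $n$ independent triples $(\sigma,\epsilon,v)$, with $\sigma$ log-uniform on $[\sigma_0/\sqrt2,\sigma_0]$ and $v$ uniform on the unit sphere. With $C$ from Theorem 1, reject if at least half of the triples satisfy*
$$\sqrt d\,\|J(x+\sigma\epsilon,\sigma)v\|>24\,C\,h(u).$$
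*For every $p$, the false-positive rate is at most $e^{-u}+2^{-n}$.*

If $e_1$ is a leading eigenvector, then $\sqrt d\,\|Jv\|\ge\lambda_1\sqrt d\,|v\cdot e_1|$. The factor $\sqrt d\,|v\cdot e_1|$ is typically of order one, so one probe sees any eigenvalue well above the threshold.

### 3.3 What intermediate features certify

Javid et al. model an intermediate feature by a posterior branch probability. More generally, let $f$ be a measurable map from $\mathbb R^d$ to the unit ball of a separable Hilbert space, and define
$$\phi(y,\sigma)=\mathbb E[f(X)\mid X+\sigma\epsilon=y],\qquad s_\phi=\langle\sigma^2\|\partial_y\phi\|_F^2\rangle .$$
This includes soft assignments to any number of clusters. The score $s_\phi$ dominates DUO's top-$K$ feature score, with the same noise weighting, for every $K$.

**Proposition 2 (Feature law).** *For every $p,f$ and $u\ge0$, we have $p\{s_\phi>2u\}\le2e^{-u}$. If $\mathrm{KL}_*(q\|p)\le u$, then $\mathbb E_qs_\phi\le2u+2\log2$. For each $u\le d$, some $p,q,f$ with $\mathrm{KL}(q\|p)\le u$ have $\mathbb E_qs_\phi\ge c(1+u)$.*

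On ID data, the total squared sensitivity of a readout is paid for by the uncertainty it resolves. The output has up to $d$ units of uncertainty and a bounded feature has one. This gives a reason, valid for every distribution, to measure sensitivity before the output.

## 4 Analysis of spectral inflation

We first show that the certificate fires on a broad class of problems. We then describe the mechanism behind the upper bound.

### 4.1 Branch ambiguity in power-law mixtures

Fix $\alpha\in(0,1)$ and a population law $\nu$ on $\mathbb R^d$. Let $\Gamma_1<\Gamma_2<\cdots$ be a unit-rate Poisson process on $(0,\infty)$, and draw independent centers $a_i\sim\nu$. Set
$$p_0=S^{-1}\sum_i\Gamma_i^{-1/\alpha}\delta_{a_i},\qquad S=\sum_i\Gamma_i^{-1/\alpha}.\tag{2}$$
The $i$-th weight decays like $i^{-1/\alpha}$. The law $p_0\otimes p'$ places a parallel sheet with geometry $p'$ at each center.

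**Theorem 2 (Consistency).** *Fix $\alpha\in(0,1)$, $L\ge1$ and $\sigma_0=1$. Let $\nu$ have density at most $e^{Ld}$ and second moment at most $Ld$. Let $p=p_0\otimes p'$, where $p'$ is any law on $\mathbb R^n$ with $n\le Ld$. Let $q$ be any law on $\mathbb R^{d+n}$ with second moment at most $Ld$, chosen independently of (2).*

*The test that rejects when $s_1>d^{3/4}$ has false-positive rate at most $\exp(-c_Ld^{3/4}/\log d)$ for all large $d$. Its miss probability, averaged over (2), tends to zero as $d\to\infty$.*

The OOD need not lie between the sheets. It can be a fresh draw from the population that generated them.

Reconstruction can invert in this setting. Take $\nu=\mathcal N(0,I_d)$, $p'=\mathcal N(0,I_{20d})$ and $q=\nu\otimes\delta_0$. On average over (2), the OOD reconstruction error is lower than the ID error at every noise level in the octave (Appendix B.2).

The same mixtures explain the logarithm in Theorem 1. When $\alpha=1-\theta$, a Gaussian population is a shift of only about $\theta d$ nats. The posterior then contains a branch of weight $w$ with probability about $\theta/w$, and that branch creates an eigenvalue of order $wd$. Each dyadic weight between $\theta$ and $1$ contributes about $\theta d$ to the mean.

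### 4.2 From sustained ambiguity to distribution shift

Couple the noise levels through $Y_t=tX+B_t$, where $X\sim p$ and $B$ is an independent Brownian motion. Then $Y_t/t$ is a noisy input with $\sigma^2=1/t$. Let $P$ be the law of $(Y_t)_{t\le3}$, and let $\Sigma_t$ be the posterior covariance under $P$.

**Theorem 3 (Pathwise law).** *For every $p$ and every path law $Q$ with $\mathrm{KL}(Q\|P)\le u$,*
$$\mathbb E_Q\int_1^2\|\Sigma_t\|_F\,dt\le C\,h(u).$$
*In particular, $P\{\int_1^2\|\Sigma_t\|_F\,dt>C\,h(u)\}\le e^{-u}$.*

The law $Q$ may misspecify the noise as well as the data. By Theorem 1(ii), the bound is optimal for $u\le d$.

One expects a large covariance to make the posterior mean fluctuate, and a small shift limits those fluctuations. However, a distant branch of tiny weight can inflate the covariance while barely moving the mean. We handle this by testing the directions of high variance on each time interval against the observations on the next interval. Chaining these tests over geometrically shrinking intervals shows that only a logarithmic amount of sensitivity can accumulate before the mean must move.

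## 5 Related work

**Diffusion-geometry detectors.** SCOPED (Barkley et al., 2026) compares the squared score with its divergence and motivates their agreement on ID data by a typicality argument. Proposition 1 quantifies this agreement for the noise-averaged difference. KLIP (Kheirandish et al., 2026) uses a KL score for calibration-free detection in inverse problems. CurlScore (Zhang and Wang, 2026) reads the antisymmetric part of a learned Jacobian, which vanishes for the Bayes denoiser. The identity between KL divergence and excess denoising error is due to Verdú (2010).

**Posterior covariance bounds.** The process in Section 4.2 is stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022). Its covariance equation gives $\mathbb E_P\int_1^2\|\Sigma_t\|_F^2dt\le d$ (Eldan, 2020; Benton et al., 2024), which implies the case $u=0$ of Theorem 3.

The closest work is Gao and Jiao (2026). They show that this integrated moment is sharp and that its fixed-noise analogue has order $d^{3/2}$. They also show that $\lambda_1\ge cd$ can have probability of order $d^{-1/2}$ at one noise level. For our score, these moment bounds give only polynomial tails. Equation (1) gives the optimal exponent. It resembles the inequality of Paouris (2006) for the norm of a log-concave vector, but it assumes no log-concavity. Our lower bound at $u=0$ multiplies and rescales codebook examples of the kind studied by Xun and Price (2026) and Gao and Jiao (2026).

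**Replica symmetry.** The quantity $\|\Sigma_t\|_F$ is the root mean square inner product of two independent centered posterior samples. Such overlaps concentrate in correctly specified inference after a small perturbation (Barbier and Panchenko, 2022), and mismatch can destroy this concentration (Zdeborová and Krzakala, 2016). Theorem 3 gives the sharp modulus between these regimes for Gaussian channels. A mismatch of $\delta d$ nats permits normalized fluctuations of order $d^{-1/2}+\delta\log(e+1/\delta)$, averaged over noise levels. The weights in (2) and their invariance under reweighting are classical (Ruelle, 1987; Pitman and Yor, 1997; Bolthausen and Sznitman, 1998).

## 6 Limitations and future work

We determined how much shift three denoiser readouts certify. The results concern the Bayes denoiser and posterior-mean features. Small training loss alone does not control the Jacobian of a learned network, so applying them to one requires further assumptions. The constants are not optimized, and we report no experiments. A worst-case law also cannot explain every empirical difference. In particular, ours is the same for the top-$K$ Gram mass and the full Gram trace.

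Two questions remain open here. One is the sharp law at a single noise level. The other is whether replacing the noise average by a median removes the logarithm.

## References

J. Barbier and D. Panchenko. Strong replica symmetry in high-dimensional optimal Bayesian inference. *Comm. Math. Phys.*, 2022.

B. Barkley, P. Culbertson, and D. Fridovich-Keil. SCOPED: Score-curvature out-of-distribution proximity evaluator for diffusion. *ICLR*, 2026.

J. Benton, V. De Bortoli, A. Doucet, and G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*, 2024.

E. Bolthausen and A.-S. Sznitman. On Ruelle's probability cascades and an abstract cavity method. *Comm. Math. Phys.*, 1998.

A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.

R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 2013.

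R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields*, 2020.

Y. Gao and Y. Jiao. Distribution-free regularity bounds for diffusion models. arXiv:2612.37978, 2026.

A. Javid, S. Shoushtari, and N. González-Prelcic. DUO: Dual readouts of diffusion models for OOD detection. arXiv:2611.13304, 2026.

R. Z. Khasminskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory Probab. Appl.*, 1959.

A. Kheirandish, J. Hong, and S. Fridovich-Keil. KLIP: Localized distribution shift detection via KL-divergence with diffusion priors in inverse problems. arXiv:2605.31596, 2026.

C. Léonard. Girsanov theory under a finite entropy condition. *Séminaire de Probabilités XLIV*, 2012.

R. Liptser and A. Shiryaev. *Statistics of Random Processes I*. Springer, 2001.

G. Paouris. Concentration of mass on convex bodies. *Geom. Funct. Anal.*, 2006.

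J. Pitman and M. Yor. The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Probab.*, 1997.

D. Ruelle. A mathematical reformulation of Derrida's REM and GREM. *Comm. Math. Phys.*, 1987.

S. Shoushtari, Y. Wang, X. Shi, M. S. Asif, and U. S. Kamilov. EigenScore: OOD detection using posterior covariance in diffusion models. *ICLR*, 2026.

S. Verdú. Mismatched estimation and relative entropy. *IEEE Trans. Inf. Theory*, 2010.

Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

L. Zdeborová and F. Krzakala. Statistical physics of inference: Thresholds and algorithms. *Adv. Phys.*, 2016.

C. Zhang and W. Wang. CurlScore: Non-conservative geometry for OOD detection in diffusion models. arXiv:2612.17065, 2026.

## Appendix overview

- **Appendix A** proves the upper bounds. It contains the multiscale test (A.1), its exponential form (A.2), the spectral law (A.3), and the balance and feature laws (A.4).
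- **Appendix B** contains the constructions. It gives the $\sqrt d$ level on ID data (B.1), Theorem 2 (B.2), and the remaining lower bounds (B.3).

## A Proofs and mathematical details

By scaling, take $\sigma_0=1$. Let $\mathcal F_t$ be the filtration of $Y_t=tX+B_t$. The posterior is
$$\pi_t(da)\propto e^{a\cdot Y_t-t\|a\|^2/2}\,p(da).$$
It has all moments for $t>0$. Write $m_t$ for its mean and $\Sigma_t$ for its covariance. Since $J(Y_t/t,t^{-1/2})=t\Sigma_t$,
$$s_F(x)=\mathbb E\Big[\int_1^2\|\Sigma_t\|_F\,dt\,\Big|\,X=x\Big],\tag{3}$$
and likewise for $s_1$. We use four standard facts.

**(F1) Entropy inequality.** $\mathbb E_Q\Phi\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^\Phi$.

**(F2) Filtering** (Liptser and Shiryaev, 2001). The innovation $dW_t=dY_t-m_t\,dt$ is an $\mathcal F$-Brownian motion. For bounded $f$,
$$d\,\mathbb E[f(X)\mid\mathcal F_t]=\operatorname{Cov}(f(X),X\mid\mathcal F_t)\,dW_t.$$
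Given $\mathcal F_\rho$ at a bounded stopping time $\rho$, the later increments follow the same model with prior $\pi_\rho$. Their density with respect to Wiener measure is $\exp(\int m\cdot dY-\frac12\int\|m\|^2dt)$. Their relative entropy up to a bounded stopping time $\tau$ is therefore $\frac12\mathbb E[\int_\rho^\tau\|m_t\|^2dt\mid\mathcal F_\rho]$.

**(F3) Finite-entropy Girsanov theorem** (Léonard, 2012). Let $W$ be a $P$-Brownian motion in some filtration, and let $\mathrm{KL}(Q\|P)\le u$. There is an adapted $v$ with $\mathbb E_Q\int\|v_t\|^2dt\le2u$ such that $W-\int v\,dt$ is a $Q$-Brownian motion in that filtration.

**(F4) Gaussian quadratic forms.** Let $N\succeq0$ with $\|N\|_F\le1$. Let $\xi\sim\mathcal N(z,I)$ and $V=\xi^\top N\xi-\operatorname{tr}N$. Then
$$\mathbb Ee^{-V/4}\le e^{1/16-z^\top Nz/6},\qquad\text{and}\qquad\mathbb Ee^{V/4}\le e^{1/8}\ \text{ if }z=0.$$
To check this, diagonalize $N$ and use $\mathbb Ee^{-a\xi_i^2}=(1+2a)^{-1/2}e^{-az_i^2/(1+2a)}$ with $|a|\le1/4$.

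### A.1 A multiscale test

Fix a starting time at least $1$, a length $T>0$, a cutoff $\Lambda>0$, and a center that is measurable at the starting time. In A.1 and A.2 we condition on the past, reset the clock to zero, and translate the center to the origin. Define
$$M_s=\mathbb E\big[XX^\top\mathbf 1\{\|X\|^2\le\Lambda\}\mid\mathcal F_s\big],\qquad A_s=\int_0^{s\wedge T}\|M_r\|_F\,dr,\qquad H_s=\int_0^s\|m_r\|^2dr .$$
Thus $A$ accumulates sensitivity and $H$ accumulates displacement of the mean. Let $k=\max\{1,\lceil\log_2(\Lambda T)\rceil\}$.

**Lemma 1.** *For all stopping times $\rho\le\tau\le2T$,*
$$\mathbb E[A_\tau-A_\rho\mid\mathcal F_\rho]\le24+6\,\mathbb E[H_\tau-H_\rho\mid\mathcal F_\rho]+50k\,P(\tau<2T\mid\mathcal F_\rho).$$

*Proof.* Condition on $\mathcal F_\rho$. We may assume $\rho<T$, since otherwise the left side vanishes. Let $R$ be the law under which the increments of $Y$ after $\rho$ are Brownian with no drift.

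Put $N_s=M_s/\|M_s\|_F$, with $N_s=0$ if $M_s=0$, and
$$g_s=X^\top N_sX\,\mathbf 1\{\|X\|^2\le\Lambda\}\in[0,\Lambda].$$
Since $\mathbb E[g_s\mid\mathcal F_s]=\|M_s\|_F$ and $\{s<\tau\}\in\mathcal F_s$,
$$\mathbb E[A_\tau-A_\rho]=\mathbb E\int_\rho^{\tau\wedge T}g_s\,ds.\tag{4}$$

*One test.* Let an interval $I$ be followed immediately by an interval $I'$ with $|I'|\ge|I|/2$. Let $\bar N$ be the average of $N_s$ over $I$. Let $\xi$ be the increment of $Y$ over $I'$, divided by $\sqrt{|I'|}$. Define
$$V(I,I')=\xi^\top\bar N\xi-\operatorname{tr}\bar N .$$
The matrix $\bar N$ is positive semidefinite, has Frobenius norm at most one, and is known at the right endpoint $b$ of $I$.

Under $R$, the vector $\xi$ is standard Gaussian given $\mathcal F_b$. Under $P$, given $X$ and $\mathcal F_b$, it has law $\mathcal N(z,I)$ with $z=\sqrt{|I'|}\,X$. Moreover $z^\top\bar Nz\ge\frac12\int_Ig$. By (F4),
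$$\mathbb E_R[e^{V/4}\mid\mathcal F_b]\le e^{1/8},\qquad\mathbb E_P\big[e^{\frac1{12}\int_Ig-V/4}\mid X,\mathcal F_b\big]\le e^{1/16}.\tag{5}$$

*Chains of tests.* Divide $[\rho,T]$ into $2^k$ equal cells. For each grid point $r>\rho$, set
$$I_j=\big[r-(r-\rho)2^{-j},\ r-(r-\rho)2^{-j-1}\big],\qquad0\le j\le k,$$
$$U_r=\sum_{j<k}V(I_j,I_{j+1}),\qquad G_r=\sum_{j<k}\int_{I_j}g .$$
Set $U_\rho=G_\rho=0$. Each $U_r$ is $\mathcal F_r$-measurable. Conditioning successively in (5) gives
$$\mathbb E_Re^{U_r/4}\le e^{k/8},\qquad\mathbb E_Pe^{G_r/12-U_r/4}\le e^{k/16}.$$

*Selecting a chain.* Let $\chi=\mathbf 1\{\tau<2T\}$.

- If $\chi=0$, set $U=V([\rho,T],[T,2T])$ and $G=\int_\rho^Tg$.
- If $\chi=1$, set $(U,G)=(U_r,G_r)$ for the last grid point $r\le\tau\wedge T$.

In both cases $U$ is $\mathcal F_\tau$-measurable. In the second case, the part of $[\rho,\tau\wedge T]$ omitted from $G$ has length at most $2T2^{-k}\le2/\Lambda$. Hence
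$$\int_\rho^{\tau\wedge T}g\le G+2\chi.\tag{6}$$

Bound the selected exponential by the sum over all choices. Since $e^{1/8}+(2^k+1)e^{k/8-2k}\le e$,
$$\mathbb E_Re^{U/4-2k\chi}\le e,\qquad\mathbb E_Pe^{G/12-U/4-2k\chi}\le e .$$
Apply (F1) on $\mathcal F_\tau$, with the relative entropy from (F2), to the first bound. Apply Jensen's inequality to the second. This gives
$$\mathbb E_P[U/4-2k\chi]\le\tfrac12\mathbb E_P[H_\tau-H_\rho]+1,\qquad\mathbb E_P[G/12-U/4-2k\chi]\le1 .$$
Adding them yields $\mathbb EG\le24+6\,\mathbb E[H_\tau-H_\rho]+48k\,\mathbb E\chi$. Combine this with (4) and (6). ∎

### A.2 An exponential inequality

**Lemma 2.** *With $\eta=1/(224k)$,*
$$\mathbb E\exp\big(\eta A_T-2H_{2T}/k-48\eta\big)\le1 .$$

*Proof.* Let $\tau_j=\inf\{s:H_s\ge jk\}\wedge2T$. Fix $j\ge1$ and condition on $\mathcal F_{\tau_{j-1}}$. Let $a$ and $b$ be the increments of $A$ and $H$ over $[\tau_{j-1},\tau_j]$. Then $b\le k$, with equality if $\tau_j<2T$. Lemma 1 gives
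$$\mathbb Ea\le24+56\,\mathbb Eb .$$

Applied at any time within this segment, Lemma 1 also bounds the conditional expectation of the remaining increment of $A$ by $80k$. Following Khasminskii (1959), write $a^n$ as $n!$ times an integral over ordered times, and condition starting from the last time. This gives $\mathbb Ea^n\le n!\,(80k)^{n-1}\mathbb Ea$. Since $80k\eta\le1/2$,
$$\mathbb E[e^{\eta a}-1]\le2\eta\,\mathbb Ea\le48\eta+\frac{\mathbb Eb}{2k}.$$
For $0\le b\le k$,
$$e^{\eta a-b/k}\le(e^{\eta a}-1)+e^{-b/k}\le(e^{\eta a}-1)+1-\frac b{2k}.$$
Therefore
$$\mathbb E\big[\exp\big(\eta a-b/k-48\eta\,\mathbf 1\{\tau_{j-1}<2T\}\big)\mid\mathcal F_{\tau_{j-1}}\big]\le1 .$$
Multiply over $j$ and apply Fatou's lemma. At most $1+H_{2T}/k$ indices have $\tau_{j-1}<2T$, and $48\eta\le1$. The claim follows. ∎

### A.3 Proofs of Theorem 3, Theorem 1(i) and Corollary 1

*Proof of Theorem 3.* Extend $Q$ to $(X,Y)$ using the same density $dQ/dP$. This preserves the relative entropy. We continue to write $B_t=Y_t-tX$.

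Let $\psi(z)=(\|z\|^2-2d)_+$, which is convex. Since $\mathbb E_Pe^{\|B_1\|^2/4}=2^{d/2}$, we have $\mathbb E_Pe^{\psi(B_1)/4}\le2$. By Jensen's inequality, the same bound holds with $\psi(B_1)$ replaced by
$$\mathbb E_P[\psi(B_1)\mid\mathcal F_t]=\int\psi(a-Y_1)\,\pi_t(da),\qquad 1\le t\le3.$$
Thus (F1) gives
$$\mathbb E_Q\psi(B_1)\le4(u+1),\qquad\mathbb E_Q\int\psi(a-Y_1)\,\pi_t(da)\le4(u+1).\tag{7}$$

*A slowly moving center.* For $1\le t\le3$, let $b_t=Y_1-\mathbb E_Q[B_1\mid\mathcal F_t]$, the conditional mean of $X$ under $Q$. Its increments are orthogonal under $Q$, and
$$\mathbb E_Q\|b_3-b_1\|^2\le\mathbb E_Q\|B_1\|^2\le2d+4(u+1).\tag{8}$$

Apply (F3) to $B$ in the filtration generated by $X$ and $Y$, obtaining a drift $v$. Apply it also to $W$ in $\mathcal F$, obtaining a drift $v'$. The $\mathcal F$-drift of $Y$ under $Q$ then equals both $b_t+\mathbb E_Q[v_t\mid\mathcal F_t]$ and $m_t+v'_t$. Consequently
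$$\mathbb E_Q\int_1^3\|m_t-b_t\|^2dt\le8u.\tag{9}$$

*Blocks.* Let $n=\lceil\sqrt d+u\rceil$, $T=1/n$, $\Lambda=16d$, and $t_i=1+iT$ for $0\le i<n$. Apply Lemma 2 at time $t_i$ with center $b_{t_i}$, and write $M^{(i)},A^{(i)},H^{(i)}$ for its quantities.

Let $\kappa(t)$ be the relative entropy of $Q$ with respect to $P$ on $\mathcal F_t$. It is nondecreasing and at most $u$. The chain rule and (F1), applied conditionally on $\mathcal F_{t_i}$, give
$$\mathbb E_QA_T^{(i)}\le48+448\,\mathbb E_QH^{(i)}_{2T}+224k\big(\kappa(t_i+2T)-\kappa(t_i)\big).$$
Here $H^{(i)}_{2T}=\int_{t_i}^{t_i+2T}\|m_t-b_{t_i}\|^2dt$. These intervals lie in $[1,3]$ and cover almost every time at most twice. Write $m_t-b_{t_i}=(m_t-b_t)+(b_t-b_{t_i})$. Then (8) and (9) give
$$\sum_i\mathbb E_QH_{2T}^{(i)}\le32u+8T\big(2d+4(u+1)\big).$$
Since $k\le C\log(e+d/n)$,
$$\sum_i\mathbb E_QA_T^{(i)}\le C\Big(n+u+\frac{d+u}n+ku\Big)\le C\,h(u).\tag{10}$$

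*Removing the cutoff.* Fix $t\in[t_i,t_i+T]$. The covariance is dominated by the second moment about any center, and the Frobenius norm is monotone on positive semidefinite matrices. Hence
$$\|\Sigma_t\|_F\le\|M^{(i)}_{t-t_i}\|_F+\int\|a-b_{t_i}\|^2\,\mathbf 1\{\|a-b_{t_i}\|^2>16d\}\,\pi_t(da).$$
The integrand is at most
$$2(\|a-b_{t_i}\|^2-8d)_+\le4\psi(a-Y_1)+4\psi(Y_1-b_{t_i}).$$
By (7) and the convexity of $\psi$, the integral has $Q$-expectation at most $32(u+1)$. Together with (10), this proves the first claim.

For the tail bound, suppose the event had probability greater than $e^{-u}$. Taking $Q$ to be $P$ conditioned on it would contradict the first claim. ∎

*Proof of Theorem 1(i).* Let $Q$ be the law of $Y$ when $X\sim q$. Given $Y_3$, the path is a Brownian bridge under both $P$ and $Q$. Hence $\mathrm{KL}(Q\|P)=\mathrm{KL}_*(q\|p)$. Now use (3) and Theorem 3. For the tail bound, take $q$ to be $p$ conditioned on $\{s_F>Ch(u)\}$. ∎

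*Proof of Corollary 1.* Outside a set of $p$-measure at most $e^{-u}$, we have $s_F(x)\le Ch(u)$. Since $\mathbb E_v[d\|Jv\|^2]=\|J\|_F^2$, each probe statistic then has mean at most $Ch(u)/\log2$. It exceeds the threshold with probability at most $1/16$. At least half of the probes do so with probability at most $2^n16^{-n/2}=2^{-n}$. ∎

### A.4 The balance and feature laws

*Proof of Proposition 1.* Let $y=x+\sigma\epsilon$, and let $a$ be a posterior sample given $y$. Gaussian integration by parts gives $\mathbb E[\epsilon\cdot D_p]=\sigma\,\mathbb E\operatorname{tr}J$. Therefore, for fixed $x$,
$$\sigma^{-2}\mathbb E\|y-a\|^2=\sigma^{-2}\mathbb E\|y-D_p\|^2+\mathbb E\operatorname{tr}J=d+G_\sigma(x).$$

If $x\sim p$, then $(y-a)/\sigma$ is standard Gaussian. So $\zeta=\sigma^{-2}\|y-a\|^2-d$ satisfies
$$\log\mathbb Ee^{\pm s\zeta}\le\frac{ds^2}{1-2s},\qquad0<s<\tfrac12 .$$
Jensen's inequality transfers this bound to $G_\sigma(x)=\mathbb E[\zeta\mid x]$. Also, replacing $p$ by $q$ as the law of $x$ changes the law of $(y,a)$ by at most $u$ nats. Chernoff's bound and (F1) now give the two inequalities, because
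$$\inf_{0<s<1/2}\Big(\frac us+\frac{ds}{1-2s}\Big)=2\sqrt{du}+2u.$$

For the example, take $p=\mathcal N(0,\sigma^2I)$ and $q=\mathcal N(0,(1+g)\sigma^2I)$ with $g=2\sqrt{u/d}$. Then $D_p(y)=y/2$, so $\mathbb E_qG_\sigma=gd/4$. Finally, $\mathrm{KL}(q\|p)=\frac d2(g-\log(1+g))\le dg^2/4=u$. ∎

*Proof of Proposition 2, upper bounds.* Let
$$\phi_t=\mathbb E[f(X)\mid\mathcal F_t],\qquad V_t=\int_1^t\|\operatorname{Cov}(f(X),X\mid\mathcal F_s)\|_F^2\,ds.$$
Since $\partial_y\phi=\sigma^{-2}\operatorname{Cov}(f(X),X\mid y)$, we have $s_\phi(x)=\mathbb E[V_2\mid X=x]$.

By (F2) and Itô's formula, $(2-\|\phi_t\|^2)e^{V_t/2}$ has drift $-\frac12\|\phi_t\|^2e^{V_t/2}\,dV_t$. It is therefore a nonnegative supermartingale. Since $\|\phi_t\|\le1$, it follows that $\mathbb E_Pe^{V_2/2}\le2$. The Jensen and Markov inequalities give the tail bound, and (F1) gives the bound under $q$. ∎

## B Extremal distributions and branch ambiguity

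### B.1 ID inputs can have leading eigenvalue of order $\sqrt d$

**Lemma 3.** *For every $d$, some $p$ satisfies $\mathbb E_ps_1\ge c\sqrt d$.*

*Proof.* A two-point prior handles bounded $d$. Let $n=\lfloor\sqrt d\rfloor$ be large.

*One block.* By Hoeffding's inequality and greedy selection, there are at least $e^{n/8}$ points in $\{\pm1\}^n$ with pairwise inner products at most $n/2$. Take the uniform prior on them. Write $w_a(t)$ for the posterior weights and $w_*(t)$ for the largest one.

The mutual information at time $t$ is at most $nt/2$, so Fano's inequality gives $\mathbb Ew_*(1/40)\le1/8$. Distinct points have squared distance at least $n$, so a union bound on the decoding error gives $\mathbb Ew_*(8)\ge1-2^ne^{-n}$.

Let $F$ satisfy $F(0)=F'(0)=0$ and $F''=\mathbf 1_{[1/3,2/3]}$. Then $F(1)=1/6$, $F(w)\le w/6$, and $F$ vanishes on $[0,1/3]$. Hence
$$F(w_*)\le\sum_aF(w_a)\le w_*/2.$$
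Thus $\mathbb E\sum_aF(w_a)$ is at most $1/16$ at time $1/40$ and at least $1/8$ at time $8$.

Let $E_t$ be the event that some weight lies in $[1/3,2/3]$. We have $dw_a=w_a(a-m_t)\cdot dW_t$ and $\|a-m_t\|^2\le4n$. Itô's formula therefore gives
$$\int_{1/40}^8P(E_t)\,dt\ge\frac1{32n}.$$
On $E_t$, the point with that weight is at distance at least $\sqrt n/2$ from the posterior mean of the other points. Hence $\lambda_1(\Sigma_t)\ge\frac29\cdot\frac n4$, and $\lambda_1(J)\ge n/720$ for $t\ge1/40$.

*Many blocks.* Take $n$ independent blocks and pad with zero coordinates. Scale block $i$ by $\sqrt{r_i}$, where the $r_i$ are independent and uniform on $[0,8]$. At time $t\in[1,2]$, the Jacobian of block $i$ has the law of the unscaled Jacobian at time $r_it$. That time has density at least $1/16$ on $[0,8]$.

Each block thus independently has an eigenvalue of at least $n/720$ with probability at least $1/(512n)$. Some block has one with probability at least $1-e^{-1/512}$. Integrate over $t$, and fix scales for which $\mathbb E_ps_1$ is at least its average. ∎

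### B.2 Power-law mixtures and the proof of Theorem 2

The next lemma is the classical invariance of the weights in (2).

**Lemma 4.** *Let $\ell>0$ be a fixed function with $Z_\alpha=\int\ell^\alpha d\nu<\infty$. Then*
$$\sum_i\Gamma_i^{-1/\alpha}\ell(a_i)\,\delta_{a_i}=Z_\alpha^{1/\alpha}\sum_i(\Gamma_i')^{-1/\alpha}\delta_{a_i'},$$
*where $(\Gamma_i')$ is a unit-rate Poisson process. The $a_i'$ are i.i.d. with law $\ell^\alpha\nu/Z_\alpha$, independently of $(\Gamma_i')$.*

*Proof.* The map $(\gamma,a)\mapsto(\gamma Z_\alpha/\ell(a)^\alpha,a)$ sends the intensity $d\gamma\,\nu(da)$ to $d\gamma\,\ell(a)^\alpha\nu(da)/Z_\alpha$. Apply the Poisson mapping theorem and reorder the points. ∎

*Proof of Theorem 2.* The false-positive bound is (1) in dimension $d+n$.

For the miss probability, draw $x\sim q$, a log-uniform $\sigma$ in the octave, and $\epsilon$. Let $y$ be the first $d$ coordinates of the noisy input. The Jacobian is block diagonal, so it suffices to study the block belonging to $p_0$.

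Condition on $(y,\sigma)$ and apply Lemma 4 with $\ell(a)=e^{-\|y-a\|^2/(2\sigma^2)}$. If $w_1\ge w_2$ are the two largest posterior weights, then
$$\lambda_1(J)\ge\frac{w_1w_2}{w_1+w_2}\|a_1'-a_2'\|^2\ge\frac{w_2}2\|a_1'-a_2'\|^2 .$$
The law of $w_2>0$ depends only on $\alpha$.

Fix $K$. With probability at least $1-(L+1)/K$, we have $\|y\|^2\le Kd$. On this event, Jensen's inequality gives $Z_\alpha\ge e^{-2(K+L)d}$, so $a_1'$ has density at most $e^{(2K+3L)d}$. A ball of radius $d^{0.45}$ has volume at most $(2\pi e\,d^{-0.1})^{d/2}$. Hence $\|a_1'-a_2'\|^2\ge d^{0.9}$ with conditional probability tending to one.

Letting $d\to\infty$ and then $K\to\infty$ gives $\Pr\{\lambda_1\le3d^{3/4}\}\to0$. If $s_1(x)\le d^{3/4}$, then $\lambda_1\le3d^{3/4}$ with probability at least $1/2$ over $(\sigma,\epsilon)$, by Markov's inequality. The miss probability therefore tends to zero. ∎

*The inversion example.* Let $t=\sigma^{-2}\in[1,2]$. For $\nu=\mathcal N(0,I_d)$, the reweighted centers have law $\mathcal N\big(\frac{\alpha Y_t}{1+\alpha t},\frac{I}{1+\alpha t}\big)$. By Jensen's inequality, the expected OOD error in the first block is at most
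$$\frac{d(1+\alpha^2t)}{(1+\alpha t)^2}+\frac d{1+\alpha t}\le2d .$$
In the second block, the ID error is $20d/(1+t)$ and the OOD error is $20dt/(1+t)^2$. The ID error exceeds the OOD error there by at least $20d/9>2d$.

### B.3 The logarithm is necessary

Let $d$ be large and $d^{1/3}\le u\le d$. Set
$$\theta=\frac u{8d},\qquad\alpha=1-\theta,\qquad q=\nu=\mathcal N(0,I_d),\qquad p=(1-e^{-u})p_0+e^{-u}\nu,$$
with $p_0$ from (2). For every realization, $q\le e^up$. Let $f$ send $a_i$ to the $i$-th basis vector of $\ell^2$, and let it vanish elsewhere.

**Lemma 5.** *On average over (2), $\mathbb E_qs_1\ge c\,u\log(e+d/u)$ and $\mathbb E_qs_\phi\ge c\,u$.*

*Proof.* Fix $t\in[1,2]$. Under $q$, the observation $Y=Y_t$ has law $\mathcal N(0,t(1+t)I)$ and is independent of (2). With probability at least $1/2$, we have $\|Y\|^2\le2t(1+t)d$. Fix such a $Y$.

Let $\ell(a)=e^{a\cdot Y-t\|a\|^2/2}$. Gaussian integration gives
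$$Z_\beta=\int\ell^\beta d\nu=(1+\beta t)^{-d/2}\exp\Big(\frac{\beta^2\|Y\|^2}{2(1+\beta t)}\Big).$$
Since $\alpha\ge7/8$,
$$\log\frac{Z_1}{Z_\alpha^{1/\alpha}}=\frac{\theta\|Y\|^2}{2(1+t)(1+\alpha t)}+\frac d2\Big[\frac{\log(1+\alpha t)}\alpha-\log(1+t)\Big]\le2\theta d=\frac u4.\tag{11}$$

*A distinguished branch.* Apply Lemma 4. With probability $1/e$, exactly one $\Gamma_i'$ lies in $(0,1]$. Condition on this event. Call its location $a_*$ and its unnormalized weight $\xi$. Then $\xi$ has the law of $U^{-1/\alpha}$, with $U$ uniform on $(0,1]$.

Let $S'$ be the total unnormalized weight of the other points. Its mean is $\int_1^\infty\gamma^{-1/\alpha}d\gamma=\alpha/\theta$, and its variance is $\int_1^\infty\gamma^{-2/\alpha}d\gamma\le1$. By Chebyshev's inequality, with probability at least $8/9$,
$$\frac1{2\theta}\le S'\le\frac2\theta.\tag{12}$$

Consider a line through the weighted mean of those other points and the posterior mean under $\nu$. The location $a_*$ is Gaussian with covariance $I/(1+\alpha t)\succeq I/3$. It is independent of $\xi$ and of the other points. Project orthogonally to the line, and note that shifting an isotropic Gaussian cannot increase the probability of a centered ball. With conditional probability at least $1/2$,
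$$\operatorname{dist}(a_*,\text{line})^2\ge d/6.\tag{13}$$
The events (12) and (13) are jointly independent of $\xi$.

*Its posterior weight.* Suppose that (12) and (13) hold, that $\xi\le1/(2\theta)$, and that $S\le e^{u/2}$. By (11), the posterior odds of $p_0$ against $\nu$ are
$$(e^u-1)\frac{Z_\alpha^{1/\alpha}(\xi+S')}{SZ_1}\ge4(e^u-1)e^{-3u/4}\ge1 .$$
The posterior weight $w$ of $a_*$ therefore lies in $[\theta\xi/8,\,1/2]$. The mean $\bar a$ of the rest of the posterior lies on the line in (13). Hence
$$\lambda_1(\Sigma_t)\ge w(1-w)\|a_*-\bar a\|^2\ge\frac{\theta\xi d}{96},$$
$$\|\operatorname{Cov}(f(X),X\mid Y)\|_{\rm op}^2\ge w^2(1-w)^2\|a_*-\bar a\|^2\ge\frac{\theta^2\xi^2d}{1536}.$$
The final expression in each line is at most $d$.

*The normalizer.* Separate the points with $\Gamma_i\le z^{-\alpha}$ and apply Markov's inequality to the rest. This gives
$$\Pr\{S>z\}\le z^{-\alpha}+\frac1z\int_{z^{-\alpha}}^\infty\gamma^{-1/\alpha}d\gamma=\frac{z^{-\alpha}}\theta .$$
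Imposing $S\le e^{u/2}$ thus reduces either expected lower bound by at most $d\,\theta^{-1}e^{-7u/16}=o(1)$. This step needs no independence.

*Averaging.* We have
$$\mathbb E\big[\xi;\,\xi\le\tfrac1{2\theta}\big]\ge\int_{(2\theta)^\alpha}^1\frac{d\gamma}\gamma=\alpha\log\frac1{2\theta},\qquad\mathbb E\big[\xi^2;\,\xi\le\tfrac1{2\theta}\big]\ge(2\theta)^{-\alpha}-1\ge\frac1{4\theta}.$$
The two sensitivities therefore have expectations at least $c\,\theta d\log\frac1{2\theta}$ and $c\,\theta d$. Substitute $\theta=u/(8d)$, use $4d/u\ge e+d/u$, and integrate over $t\in[1,2]$. ∎

*Proof of Theorem 1(ii).* If $d$ is bounded or $u\log(e+d/u)\le\sqrt d$, use Lemma 3 with $q=p$. Otherwise $d$ is large and $u\ge d^{1/3}$, so Lemma 5 supplies a suitable realization of (2). In both cases $q\le e^up$ and $\mathbb E_qs_1\ge c_1h(u)$, for an absolute $c_1>0$.

Let $E=\{s_1\ge c_1h(u)/2\}$ and $\delta=q(E)$. The law $q(\cdot\mid E)$ has relative entropy at most $u+\log(1/\delta)$ with respect to $p$. The function $h$ is increasing and subadditive, and $h(1)\le3\sqrt d$. Hence $h(u+v)\le(4+3v)h(u)$ for $v\ge0$. Part (i) now gives
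$$\tfrac12c_1h(u)\le\mathbb E_q[s_1;E]\le C\delta\big(4+3\log(1/\delta)\big)h(u).$$
So $\delta$ is bounded below by an absolute constant, and $p(E)\ge\delta e^{-u}$. ∎

*Proof of Proposition 2, lower bound.* For bounded $u$, take a two-point prior with its branch indicator, and $q=p$. For large $u$, apply Lemma 5 with both the dimension and the shift equal to $\lfloor u\rfloor$. Then pad with zero coordinates up to dimension $d$. ∎
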